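# Re-initialization makes batch-normalized ReLU networks die

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear product structure (LPS) initialization of Chen, Hao and He protects deep ReLU networks from dying by redrawing negative weights. Its guarantee concerns networks without normalization, while its largest experiments use batch normalization. We prove that batch normalization reverses the effect of re-initialization. Consecutive wide re-initialized layers carry out the optimal stopping rule of Cayley and Moser on the batch, and every rejected sample is switched off in all neurons. For a Gaussian batch of size $B$ and width $m\gg\log^3B$, about $B/\ell$ samples survive $\ell$ layers. At depths of order $B$, the number of survivors follows the block count of Kingman's coalescent. The probability that a network of depth $n\sim\lambda B$ is born dead tends to $\prod_{j\ge1}(1-e^{-2j\lambda})^3$, whereas it tends to zero without re-initialization. We also show that $\sqrt{\pi\log m/m}$ is the sharp threshold for the sign bias that causes this death.

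**Highlights**

- Re-initialized layers with batch normalization solve an optimal stopping problem.
- The born dead probability has an explicit limit that depends only on the ratio of depth to batch size.
- The critical sign bias is determined with its constant.

**Keywords:** weight initialization, dying ReLU, batch normalization, optimal stopping, Kingman's coalescent

## 1. Introduction

A deep ReLU network can be untrainable from the start, because one layer may send all inputs to zero. Lu, Shin, Su and Karniadakis [1] and Rister and Rubin [2] bounded the probability of this event for symmetric weights. One remedy is to make the weights asymmetric. The *randomized asymmetric initialization* [1] places a positive entry in each row. The *LPS initialization* of Chen, Hao and He [3] repeatedly redraws negative entries, and its probability of dying tends to zero as the number of rounds grows. Another remedy, discussed in [2], is *batch normalization* [4], which keeps each neuron active on some sample. The VGG and ResNet experiments in [3] use both remedies, but the theorems there cover only the first. It is therefore natural to ask what the two do together.

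The theory of batch normalization at initialization has concentrated on centered weights [5, 6, 7], and two works come closest to our question. Daneshmand et al. [6] proved a lower bound on the rank of deep linear normalized networks. They also observed experimentally that nonnegative weights reduce the rank and obstruct training. Nachum et al. [8] observed that centered weights, recentering and ReLU produce one cluster and one outlying sample. They proved a stability result for this configuration and analyzed a simplified model with deterministic weights $\pm I$. The scalar map in our Section 3 is the all-positive branch of their model. These works do not prove that samples die in a random normalized network, or give the law of the depth at which they die.

This paper proves both for the LPS initialization. We first show that re-initialized layers of finite width follow the Cayley–Moser recursion [9], with an error that does not accumulate from layer to layer. For a fixed distribution, the asymptotics of this recursion are due to Kennedy and Kertz [10]. We need it for the empirical distribution of the batch, down to the last sample, and there we find Kingman's coalescent [11]. Finally, we determine how much sign bias a normalized network can tolerate before its samples die.

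## 2. Problem setup and the dying ReLU under batch normalization

Fix a batch $x_1,\dots,x_B\in\mathbb R^{m_0}$ with $B\ge2$, and regard each neuron as a vector in $\mathbb R^B$. For such a vector $z$, let $\langle z\rangle=\frac1B\sum_az(a)$ and $\|z\|=\max_a|z(a)|$, and put

$$\mathrm{sd}(z)=\langle(z-\langle z\rangle)^2\rangle^{1/2},\qquad \mathrm{BN}(z)=\frac{z-\langle z\rangle}{\mathrm{sd}(z)}.$$

We set $\mathrm{BN}(z)=0$ for constant $z$. With $\sigma(u)=u_+=\max(u,0)$, the hidden layers are

$$z_j^\ell=\sum_iW^\ell_{ji}f_i^{\ell-1}+b_j^\ell,\qquad f_j^\ell=\sigma(\mathrm{BN}(z_j^\ell)),\qquad 1\le j\le m,\quad 1\le\ell\le n-1.\tag{1}$$

Here $f_i^0(a)$ is the $i$-th coordinate of $x_a$, and the output is $W^nf^{n-1}+b^n$. Every hidden neuron satisfies $0\le f_j^\ell\le\sqrt B$ and $\langle f_j^\ell\rangle\le\frac12$.

The LPS initialization starts from independent centered Gaussian entries. Each round selects some layers and redraws each of their negative entries with probability $\frac12$, as in the Appendix of [3]. We condition on the selections. In a layer selected $k$ times, an entry is negative with probability $\frac12(\frac34)^k$, and its modulus is half-normal and independent of its sign. The scale of a layer cancels in (1), so we may take the entries of $W^\ell$ to be independent with density

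$$(1+\delta_\ell\,\mathrm{sgn}\,w)\,\varphi(w),\tag{2}$$

where $\varphi$ is the standard normal density and $\delta_\ell=1-(3/4)^k$. We call $\delta_\ell$ the *sign bias* and allow any value in $[0,1]$. A re-initialized layer has $\delta_\ell\ge\frac14$. The mean of (2) is $\mu_\ell=\delta_\ell\sqrt{2/\pi}$.

Neuron $j$ of layer $\ell$ is *active* on sample $a$ if $\mathrm{BN}(z_j^\ell)(a)>0$. The sample is *dead* at layer $\ell$ if $\mathrm{BN}(z_j^\ell)(a)<0$ for every $j$, and *alive* otherwise. Samples that are dead at the same layer coincide in all later layers.

Let $A_\ell$ be the number of live samples. Centering forces $A_\ell\ge1$, so we call the network *born dead* if $A_\ell=1$ for some $\ell\le n-2$. The next theorem justifies the name.

**Theorem 2.1.** *Almost surely, if $A_\ell=1$ with $\ell\le n-2$, then the outputs are locally constant in the inputs and in the parameters of layers $1,\dots,\ell+1$. Hence gradient descent on a function of the outputs of this batch never changes these parameters, and the $B-1$ dead samples always have equal outputs.*

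*Proof.* Let $e$ be the indicator vector of the live sample. Then $f_i^\ell=c_ie$ with $c_i>0$, and this form persists under small perturbations because death is defined by strict inequalities. Almost surely $\sum_iW_{ji}^{\ell+1}c_i\ne0$ for every $j$. Thus $\mathrm{BN}(z_j^{\ell+1})=\pm\mathrm{BN}(e)$, with a locally constant sign. $\square$

## 3. Optimal stopping structure of re-initialized layers

Fix $r\ge1$ and condition on the first $r$ layers, which may be arbitrary. Define the *score* $s\in\mathbb R^B$ and two constants by

$$s=\frac1m\sum_{i=1}^mf_i^r,\qquad K=\max\Big(1,\max_i\|f_i^r\|\Big),\qquad\kappa=\langle(s-\langle s\rangle)_+\rangle.$$

The *thresholds* of $s$ are

$$t_0=0,\qquad t_{\ell+1}=\langle\max(s,t_\ell)\rangle.\tag{3}$$

This is the Cayley–Moser recursion [9]. A player draws samples uniformly from the batch, with replacement, and receives the score of the sample at which he stops. His optimal expected reward with $\ell$ draws is $t_\ell$. With $\ell$ further draws available, he therefore accepts a sample whose score exceeds $t_\ell$. The network makes the same decision.

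**Theorem 3.1. (Stopping rule)** *Suppose that $\delta_{r+1},\dots,\delta_{r+L}\ge\delta>0$, that $\eta\in(0,1)$, and that*

$$\varepsilon:=84K\sqrt{\frac{\log(4mLB/\eta)}{\delta^2m}}\le\frac\kappa2.$$

*With probability at least $1-\eta$, the following hold for all samples $a$ and all $1\le\ell\le L$.*

1. *If $s(a)>t_\ell+\varepsilon$, then every neuron of layer $r+\ell$ is active on $a$.*
2. *If $s(a)<t_\ell-\varepsilon$, then $a$ is dead at layer $r+\ell$.*
3. *If $a$ is dead at layer $r+\ell$, then it stays dead through layer $r+L$.*

*Proof.* The proof is given in Appendix A.1. $\square$

**Remark 3.1.** No distribution is assumed for the data. Two cases are worth stating.

- **One layer:** A single wide re-initialized layer merges all samples whose score is below average by more than $\varepsilon$. This already applies after one round of the algorithm.
- **Many layers:** By (3),
$$\max s-t_\ell\le(1-1/B)^\ell\max s.\tag{4}$$
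If the two largest scores differ by $g\ge2\varepsilon$, then $A_{r+\ell}=1$ for $B\log(2K/g)\le\ell\le L$.

## 4. Theoretical analysis of the depth at which the batch dies

We now re-initialize all layers after the first. Algorithm 1 of [3] selects each layer with probability $\frac12$ per round, so after $N$ rounds it has missed a layer with probability at most $n2^{-N}$.

Regard the hidden layers as an infinite sequence, and put

$$\tau_k=\min\{\ell\ge2:A_\ell<k\}.$$

Let $(\mathcal K_\lambda)_{\lambda>0}$ be the pure death process that starts from infinity and jumps from $k$ to $k-1$ at rate $k(k-1)$. It is the number of blocks in Kingman's coalescent [11], run at twice the usual speed.

**Theorem 4.1. (Large batches)** *Fix $m_0$. Let the samples be drawn independently from a nondegenerate Gaussian law on $\mathbb R^{m_0}$, independently of the weights. Let $B\to\infty$, and suppose that $\delta_\ell\ge\delta$ for all $\ell\ge2$, where $m=m(B)$ and $\delta=\delta(B)>0$ satisfy*

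$$\frac{\delta^2m}{(\log B)^2\log(mB)}\to\infty.\tag{5}$$

*On an enlarged probability space there are independent standard exponential variables $\omega_2,\dots,\omega_B$ with the following property. Put $T_k=\sum_{j=k}^B\frac{\omega_j}{j(j-1)}$. For every $\beta>0$ there is $C=C(\beta,m_0)$ such that*

$$P\big(|\tau_k-BT_k|\le\beta BT_k+C\ \text{ for all }2\le k\le B\big)\to1.\tag{6}$$

*Moreover:*

1. *If $\ell\to\infty$ and $\ell/B\to0$, then $\ell A_\ell/B\to1$ in probability.*
2. *The process $(A_{\lfloor\lambda B\rfloor})_{\lambda>0}$ converges to $(\mathcal K_\lambda)_{\lambda>0}$ in finite-dimensional distributions.*
3. *If $n/B\to\lambda\in(0,\infty)$, then*

$$P(\text{the network is born dead})\to\prod_{j=1}^\infty\big(1-e^{-2j\lambda}\big)^3.\tag{7}$$

*Proof.* The proof is given in Appendix A.2. $\square$

**Theorem 4.2. (Critical sign bias)** *Fix $\beta\in(0,1)$.*

1. *Suppose that $\delta_\ell^2m\le(1-\beta)\pi\log m$ for all $\ell\ge2$. If $m$ is large in terms of $\beta$ alone, then for every batch and every $n$,*
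$$P(\text{some sample is dead at one of the layers }2,\dots,n-1)\le nB\exp(-m^{\beta/2}).$$
*If all $\delta_\ell=0$, the probability is at most $nB2^{-m}$.*
2. *Suppose that $\delta_\ell^2m\ge(1+\beta)\pi\log m$ for all $\ell\ge2$. Fix $B$ and $g>0$. For each $m$, condition on a batch and a first layer whose two largest scores differ by at least $g$. Then, with $L=2+\lceil B\log(\sqrt B/g)\rceil$, we have $P(A_{L+1}=1)\to1$ as $m\to\infty$.*

*Proof.* The proof is given in Appendix A.3. $\square$

**Remark 4.1.** These results contrast with the case of unnormalized networks.

- **Re-initialization causes the death:** For $\delta=\frac14$, condition (5) says that $m/\log^3B\to\infty$. With the same data, width and depth but no re-initialization, the born dead probability tends to zero by Theorem 4.2.
- **Width does not help:** The limit (7) does not depend on the width, the input dimension or the number of rounds.
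- **Redrawing probability:** One round that redraws negative entries with probability $p$ gives $\delta_\ell=p/2$. The critical value of $p$ is thus $2\sqrt{\pi\log m/m}$. This threshold concerns exact death. Approximate clustering, as observed in [8], is not excluded below it.

## 5. Numerical examples

The following values come from the formulas above; no networks were trained. For scores proportional to $(0,2,4,5,8)$, the first three thresholds are proportional to $3.8$, $4.92$ and $5.552$. With high probability, three sufficiently wide re-initialized layers leave three, two and one live samples.

**Table 1.** The limiting born dead probability (7).

| $n/B$ | 0.25 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| Probability | 0.002 | 0.128 | 0.606 | 0.945 | 0.993 |

Tables 3 and 4 of [3] contain some unusually large CIFAR-10 error rates for normalized networks. They are $22.87\pm33.56\%$ and $39.88\pm40.92\%$ for VGG13 after two and three rounds, and $31.66\pm38.18\%$ for ResNet-56 after three rounds. These figures are what one obtains if two, four and three of the ten runs, respectively, end at the chance error of $90\%$ and the others end between $6\%$ and $7\%$. No such entries occur for He initialization. Our theorems offer a possible mechanism for these failures, although they do not cover those architectures.

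## 6. Conclusion

Re-initialization and batch normalization are both remedies for the dying ReLU, but together they discard the batch by an optimal stopping rule. For Gaussian data we obtained the joint limiting law of the death depths and a product formula for the born dead probability. We also found the critical sign bias. The results concern fully connected networks, one batch, and normalization without a stabilizing constant, and the constant in Theorem 3.1 is not optimized. The limit law remains open when re-initialized layers are interleaved with a positive fraction of symmetric ones.

## Appendix

Let $W_i$ be independent with density (2) and mean $\mu$. Jensen's inequality and the convexity of $\cosh$ give

$$\mathbb Ee^{t(W_1-\mu)}\le\mathbb E\cosh(t(W_1-W_2))\le\mathbb E\cosh(2tW_1)=e^{2t^2}.$$

Hence, for every fixed $c\in\mathbb R^m$ and $u>0$,

$$P\Big(\Big|\sum_ic_i(W_i-\mu)\Big|>u\|c\|_2\Big)\le2e^{-u^2/8}.\tag{8}$$

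### A.1. Proof of Theorem 3.1

**Notation.**

- We write $z\simeq v$ if $z$ is a positive multiple of $v$ plus a constant. Then $\mathrm{BN}(z)=\mathrm{BN}(v)$.
- Let $M(v)=\max(v,\langle v\rangle)$. Then $\|M(v)-M(v')\|\le\|v-v'\|$, and $\sigma(\mathrm{BN}(v))=(M(v)-\langle v\rangle)/\mathrm{sd}(v)$ for nonconstant $v$. Applying $M$ to $s$ a total of $\ell$ times gives $\max(s,t_\ell)$.
- Let $\Lambda=\log(4mLB/\eta)$, $\rho=21\sqrt{\Lambda/(\delta^2m)}$ and $D_\ell=K\rho^\ell$. Since $\varepsilon=4K\rho$ and $\kappa\le\frac12$, the hypothesis gives $\rho\le\frac1{16}$, $D_\ell\le\kappa^\ell/8$ and $\sum_{\ell\ge1}D_\ell\le\varepsilon/2$.

**Step 1: one layer contracts the differences between neurons.** Condition on the inputs $f_i$ of a layer. Suppose that $f_i=c\,\alpha_ig_i+c_i$, where $c>0$ and $c_i$ are scalars and, for some vector $g$,

$$\sum_i\alpha_i=1,\qquad0<\max_i\alpha_i\le2\min_i\alpha_i,\qquad\|g_i-g\|\le D.$$

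Put $u=\sum_i\alpha_ig_i$ and $S_j=\sum_iW_{ji}\alpha_i$. Then $\|u-g\|\le D$, $\|g_i-u\|\le2D$ and $\|\alpha\|_2^2\le2/m$.

Apply (8) to $m(B+1)$ sums. Except with probability $4mBe^{-\Lambda}=\eta/L$, we have for all $j$

$$|S_j-\mu|\le4\sqrt{\Lambda/m},\qquad\Big\|\sum_i(W_{ji}-\mu)\alpha_i(g_i-u)\Big\|\le8D\sqrt{\Lambda/m}.$$

Here $\mu\ge\delta\sqrt{2/\pi}$, so $S_j\ge\mu/2>0$. Since $\sum_i\alpha_i(g_i-u)=0$ and $16\sqrt{\pi/2}<21$, it follows that

$$z_j\simeq v_j:=u+\frac1{S_j}\sum_i(W_{ji}-\mu)\alpha_i(g_i-u),\qquad\|v_j-u\|\le\rho D.\tag{9}$$

We use this step once in each of the $L$ layers, for a total failure probability of at most $\eta$.

**Step 2: the signal decays more slowly than these differences.** We construct vectors $u^\ell$ and $v_j^\ell$ inductively. Write

$$\theta_\ell=\langle u^\ell\rangle,\qquad\Delta_\ell=\langle(u^\ell-\theta_\ell)_+\rangle=\langle(\theta_\ell-u^\ell)_+\rangle,\qquad\mathcal D_\ell=\{a:u^\ell(a)\le\theta_\ell+2D_\ell\}.$$

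The induction hypothesis is

$$z_j^{r+\ell}\simeq v_j^\ell,\qquad\|v_j^\ell-u^\ell\|\le D_\ell,\qquad\Delta_\ell\ge\kappa^\ell,\qquad|\mathcal D_\ell|\ge2\kappa B.\tag{10}$$

For $\ell=1$, use Step 1 with $g_i=f_i^r$, $\alpha_i=1/m$, $g=s$ and $D=K$. This gives $u^1=s$ and $\Delta_1=\kappa$. Since $s\ge0$ and $\langle s\rangle\le\frac12$, we also have $\kappa\le|\mathcal D_1|/(2B)$.

Assume (10). Then $\mathrm{sd}(u^\ell)\ge2\Delta_\ell\ge16D_\ell$ and $|\mathrm{sd}(v_i^\ell)-\mathrm{sd}(u^\ell)|\le D_\ell$. The numbers $\mathrm{sd}(v_i^\ell)$ are therefore positive and within a factor $17/15$ of each other. Step 1 applies with $g_i=M(v_i^\ell)$, $g=M(u^\ell)$, $D=D_\ell$ and $\alpha_i$ proportional to $1/\mathrm{sd}(v_i^\ell)$. It gives the first two parts of (10) at $\ell+1$, together with

$$\|u^{\ell+1}-M(u^\ell)\|\le D_\ell.\tag{11}$$

Thus $\theta_{\ell+1}\ge\theta_\ell+\Delta_\ell-D_\ell$, while $u^{\ell+1}(a)\le\theta_\ell+3D_\ell$ for $a\in\mathcal D_\ell$. Consequently

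$$\theta_{\ell+1}-u^{\ell+1}(a)\ge\Delta_\ell-4D_\ell\ge\Delta_\ell/2>2D_{\ell+1}\qquad(a\in\mathcal D_\ell).\tag{12}$$

Hence $\mathcal D_\ell\subset\mathcal D_{\ell+1}$ and $\Delta_{\ell+1}\ge2\kappa\cdot\Delta_\ell/2\ge\kappa^{\ell+1}$. This completes the induction.

**Step 3: the three assertions.** A sample that is dead at layer $r+\ell$ belongs to $\mathcal D_\ell$, by (10). Every sample in $\mathcal D_\ell$ is dead at all later layers of the block, by (12). This proves assertion 3.

By (10), (11) and the nonexpansiveness of $M$,

$$\|v_j^\ell-\max(s,t_{\ell-1})\|\le\varepsilon/2,\qquad\text{so}\qquad|\langle v_j^\ell\rangle-t_\ell|\le\varepsilon/2.$$

Assertion 1 follows.

Finally, let $s(a)<t_\ell-\varepsilon$. If $a\in\mathcal D_k$ for some $k<\ell$, then $a$ is dead at layer $r+\ell$. Otherwise $M(u^k)(a)=u^k(a)$ for all $k<\ell$, and (10) and (11) give

$$v_j^\ell(a)\le s(a)+\varepsilon/2<t_\ell-\varepsilon/2\le\langle v_j^\ell\rangle$$

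for every $j$. This proves assertion 2. $\square$

### A.2. Proof of Theorem 4.1

**Notation.**

- An affine change of the inputs can be absorbed in the first layer, and positive rescaling of its rows has no effect. We may therefore take standard Gaussian samples and unit rows $w_i$.
- We condition on these rows. All estimates are uniform in them, and "whp" means with probability tending to one.
- Let $h(x)=\frac1m\sum_i(w_i\cdot x)_+$ and $h_*=\max_{|x|=1}h(x)$. The function $h$ is positively homogeneous and 1-Lipschitz. Since $\mathbb Eh(x_1)=(2\pi)^{-1/2}$, we have $(2\pi m_0)^{-1/2}\le h_*\le1$.
- Let $\xi_a=h(x_a)/h_*$. In polar coordinates $\xi_1=RV$, where $R=|x_1|$ and $V\in[0,1]$ are independent.

**Step 1: reduction to independent scores.** Let $\bar x$ and $\hat\Sigma$ be the sample mean and covariance. Then

$$f_i^1(a)=\frac{(w_i\cdot(x_a-\bar x))_+}{(w_i^T\hat\Sigma w_i)^{1/2}}.$$

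Whp $|\bar x|+\|\hat\Sigma-I\|_{\rm op}\le B^{-2/5}$ and $\max_a|x_a|\le2\sqrt{\log B}$. On this event, for large $B$, we have $|f_i^1(a)-(w_i\cdot x_a)_+|\le B^{-1/3}$ for all $i$ and $a$. Hence $\|s-h_*\xi\|\le B^{-1/3}$ and $K\le3\sqrt{\log B}$.

Conditioning on $R$ gives

$$\mathbb E|h(x_1)-\mathbb Eh(x_1)|\ge(2\pi)^{-1/2}\,\mathbb E|R/\mathbb ER-1|>0.$$

Since $\mathbb Eh(x_1)^2\le m_0$, Chebyshev's inequality shows that $\kappa=\frac12\langle|s-\langle s\rangle|\rangle$ is whp bounded below by a positive constant.

Apply Theorem 3.1 with $r=1$, $L=B^2$ and $\eta=1/B$. By (5), $\varepsilon=o((\log B)^{-1/2})$. Each threshold is a positively homogeneous, 1-Lipschitz function of the score vector. From now on, let $t_\ell$ denote the thresholds of $\xi$. We obtain a deterministic $e_B>0$ with $e_B\sqrt{\log B}\to0$ such that whp, for all $a$ and $1\le\ell\le B^2$,

$$\xi_a>t_\ell+e_B\ \Rightarrow\ a\text{ is alive at layer }\ell+1,\qquad\xi_a<t_\ell-e_B\ \Rightarrow\ a\text{ is dead at layer }\ell+1.\tag{13}$$

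On the same event, $A_\ell$ is nonincreasing for $2\le\ell\le B^2$.

**Step 2: the tail of a score.** Let $p(r)\propto r^{m_0-1}e^{-r^2/2}$ be the density of $R$ and let $\bar F(r)=P(R>r)$. Then $p(r)\sim r\bar F(r)$ as $r\to\infty$. For $t>0$ put $G(t)=P(\xi_1>t)=\mathbb E\bar F(t/V)$, where terms with $V=0$ vanish. As $t\to\infty$,

$$-G'(t)=\mathbb E[V^{-1}p(t/V)]=(1+o(1))\,t\,\mathbb E[V^{-2}\bar F(t/V)].$$

Fix $v\in(0,1)$. The function $h/h_*$ is $\sqrt{2\pi m_0}$-Lipschitz and has maximum 1 on the sphere, so $P(V\ge v)\ge c(v,m_0)>0$. Thus

$$c(v,m_0)\,\bar F(t/v)\le G(t)\le\bar F(t).$$

Since $r^2\bar F(r)$ is eventually decreasing, the event $V\le v^2$ contributes at most $v^{-4}\bar F(t/v^2)=o(G(t))$ to $\mathbb E[V^{-2}\bar F(t/V)]$. This expectation therefore lies between $G(t)$ and $(v^{-4}+o(1))G(t)$.

Letting $v\uparrow1$, we find that $H=-\log G$ satisfies $H(t)\sim t^2/2$ and $H'(t)\sim t$. Its inverse $Q(y)=\inf\{t>0:H(t)\ge y\}$ satisfies

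$$Q(y)\sim\sqrt{2y},\qquad Q'(y)\sim(2y)^{-1/2}\qquad(y\to\infty),\tag{14}$$

uniformly in the rows. After enlarging the probability space, we may write $\xi_a=Q(Y_a)$ with independent standard exponential variables $Y_a$.

**Step 3: an exact identity.** Order these variables as $Y_{(1)}>\dots>Y_{(B)}>Y_{(B+1)}:=0$. For $0\le y<Y_{(1)}$ put

$$\Psi(y)=\sum_a(Y_a-y)_+,\qquad J(y)=B\int_0^y\frac{du}{\Psi(u)}.$$

By Rényi's representation [12], the spacings $k(Y_{(k)}-Y_{(k+1)})$ are independent standard exponentials. Let $\Gamma_k$ be the sum of the first $k$ of them. For $k\ge2$, the function $\Psi$ decreases from $\Gamma_k$ to $\Gamma_{k-1}$ on $[Y_{(k+1)},Y_{(k)}]$, with slope $-k$. The integral of $1/\Psi$ over this interval is thus $\frac1k\log(\Gamma_k/\Gamma_{k-1})$.

By the standard beta–gamma relation, the ratios $\Gamma_{k-1}/\Gamma_k$ are independent with laws $\mathrm{Beta}(k-1,1)$. Therefore

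$$\omega_k:=(k-1)\log(\Gamma_k/\Gamma_{k-1}),\qquad2\le k\le B,$$

are independent standard exponentials, and

$$J(Y_{(k)})=B\sum_{j=k}^B\frac{\omega_j}{j(j-1)}=BT_k.\tag{15}$$

We also need a continuity estimate. The variable $Z=\max_{2\le k\le B}k/\Gamma_{k-1}$ is bounded in probability, by the strong law of large numbers. Since $1/Z\le\Gamma_1/2$, we have $|\Psi'|\le Z\Psi$ almost everywhere on $[0,Y_{(2)}+1/Z]$. Hence $J''\le ZJ'$ there. Together with $J'(0)=B/\Gamma_B\le Z$, this gives $J'\le Z(1+J)$. In other words,

$$\log(1+J)\text{ is }Z\text{-Lipschitz on }[0,\,Y_{(2)}+1/Z].\tag{16}$$

**Step 4: $J$ counts the steps of the recursion.** Fix a small $\beta>0$. Below, $O(\beta)$ has an absolute implied constant, and $O_\beta(1)$ depends only on $\beta$ and $m_0$. By (14), choose an integer $y_0\ge17/\beta$ such that $Q(y)/\sqrt{2y}$ and $\sqrt{2y}\,Q'(y)$ lie in $[1-\beta,1+\beta]$ for $y\ge y_0$.

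Put $\Psi_2(y)=\sum_a(Y_a-y)_+^2$. Whp the following hold:

- $Y_{(1)}\le(1+\beta/4)\log B$;
- at most $\beta B$ of the $Y_a$ exceed $y_0$;
- $\Psi(k)\ge\frac12Be^{-k}$ and $\Psi_2(k)\le3Be^{-k}$ for all integers $0\le k\le(1-\beta/4)\log B+1$.

For the last item, the means are $Be^{-k}$ and $2Be^{-k}$, and the variances are at most $2Be^{-k}$ and $24Be^{-k}$. Chebyshev's inequality gives a total failure probability of $O(B^{-\beta/4})$.

For $y_0\le y\le(1-\beta/4)\log B$, monotonicity gives $\Psi_2(y)/\Psi(y)\le6e\le\beta y$. For larger $y<Y_{(1)}$, the ratio is at most $Y_{(1)}-y\le\beta y$. Moreover, for $u\ge y\ge y_0$,

$$\frac{Q'(u)}{Q'(y)}=(1+O(\beta))\sqrt{y/u},\qquad1-\frac{u-y}{2y}\le\sqrt{y/u}\le1.$$

With $\psi(t)=\langle(\xi-t)_+\rangle$, we conclude that for all $y_0\le y<Y_{(1)}$,

$$B\psi(Q(y))=\sum_{a:Y_a>y}\int_y^{Y_a}Q'(u)\,du=(1+O(\beta))\,Q'(y)\Psi(y).\tag{17}$$

Put $I(t)=\int_{Q(y_0)}^tdu/\psi(u)$. By (17),

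$$I(Q(y))=(1+O(\beta))(J(y)-J(y_0)),\qquad\text{where }J(y_0)\le2y_0e^{y_0}.$$

The thresholds are the iterates of the nondecreasing map $U(t)=t+\psi(t)$, which preserves $[0,\max\xi)$. To the right of $Q(y_0)$, the slope of $\psi$ lies in $[-\beta,0]$. Hence

$$1\le I(U(t))-I(t)\le(1-\beta)^{-1}\qquad\text{for }Q(y_0)\le t<\max\xi.\tag{18}$$

Let $\nu(y)=\min\{\ell:t_\ell\ge Q(y)\}$. By (17), $\nu(y_0)\le1+Q(y_0)/\psi(Q(y_0))=O_\beta(1)$. Also $t_{\nu(y_0)}\le U(Q(y_0))$, so $0\le I(t_{\nu(y_0)})\le2$. Summing (18) now yields

$$\nu(y)=(1+O(\beta))J(y)+O_\beta(1)\qquad\text{for all }y_0\le y<Y_{(1)}.\tag{19}$$

**Step 5: proof of (6).** Let $\gamma=5e_B\sqrt{\log B}$. Then $\gamma\to0$, so $Z\gamma\le\beta$ whp. By (15), (16), (19) and $\mathbb ET_2\le1$, we also have $\nu(Y_{(2)}+\gamma)<B^2$ whp.

On $[y_0,2\log B]$ we have $Q'\ge1/(4\sqrt{\log B})$, so a shift of $y$ by $\gamma$ changes $Q(y)$ by more than $e_B$. If $k\ge2$ and $Y_{(k)}\ge y_0+1$, then (13) gives

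$$\nu(Y_{(k)}-\gamma)\le\tau_k-1\le\nu(Y_{(k)}+\gamma).$$

By (15), (16) and (19), both bounds equal $(1+O(\beta))BT_k+O_\beta(1)$.

If $Y_{(k)}<y_0+1$, then $\tau_k\le1+\nu(y_0+2)$ and $BT_k\le J(y_0+2)$, and both are $O_\beta(1)$. All these estimates hold simultaneously in $k$. Rescaling $\beta$ proves (6).

**Step 6: the three limits.** Whp, for $2\le\ell\le B^2$, we have $A_\ell\ge k$ if and only if $\tau_k>\ell$.

For assertion 1, take $k=\lceil cB/\ell\rceil$ with $c>0$ fixed. Then $\mathbb ET_k=\frac1{k-1}-\frac1B\sim\frac1k$ and $\mathrm{Var}\,T_k=O(k^{-3})$. By (6), $\tau_k/\ell\to1/c$ in probability. Taking $c$ on either side of 1 proves the assertion.

For any finite set of indices $k$, (6) shows that the variables $\tau_k/B$ converge jointly in law to $\sum_{j\ge k}\omega_j/(j(j-1))$. These are the jump times of $\mathcal K$, and their laws have no atoms. Assertion 2 follows.

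By Step 1, $A_1\ge2$ whp. The born dead probability is therefore $P(\tau_2\le n-2)+o(1)$, which tends to $P(\mathcal K_\lambda=1)$. The classical formula for the absorption time of the coalescent [13] is, at our speed,

$$P(\mathcal K_\lambda=1)=\sum_{j\ge0}(-1)^j(2j+1)e^{-j(j+1)\lambda}.$$

Jacobi's identity [14, Theorem 357] states that $\sum_{j\ge0}(-1)^j(2j+1)q^{j(j+1)/2}=\prod_{j\ge1}(1-q^j)^3$ for $|q|<1$. Taking $q=e^{-2\lambda}$ gives (7). $\square$

### A.3. Proof of Theorem 4.2

**Notation.** Let $W$ have density (2) with sign bias $\delta\le\frac12$ and mean $\mu$. Let $\Phi$ be the standard normal distribution function. Completing the square gives

$$\chi(t):=\log\mathbb Ee^{-tW}=\frac{t^2}2+\log\big(1-\delta(2\Phi(t)-1)\big).$$

Since $\delta(2\Phi(t)-1)=\mu(t+O(t^3))$, we have

$$\chi(t)=t^2/2-\mu t+O(\mu^4)\qquad\text{for }0\le t\le2\mu.\tag{20}$$

Note that $\mu^2m/2=\delta^2m/\pi$, and that $m\mu^4\to0$ when $\delta^2m=O(\log m)$.

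**Assertion 1.** Condition on the layers before layer $\ell$ and fix a sample $a$. Put $c_i=f_i^{\ell-1}(a)-\langle f_i^{\ell-1}\rangle$ and $X=\sum_ic_iW_i$. The rows are independent, so $a$ is dead with probability $(1-P(X\ge0))^m$. This is zero if $c=0$, and it is at most $2^{-m}$ if $\delta=0$. Assume now that $c\ne0$.

The minimizer $t_*$ of $\chi$ satisfies

$$t_*=\frac{2\delta\varphi(t_*)}{1-\delta(2\Phi(t_*)-1)}\in[0,2\mu].$$

Let $\tilde P$ be obtained by multiplying the density of each $W_i$ by $e^{-t_*w-\chi(t_*)}$. Under $\tilde P$ the $W_i$ are independent and centered, and their second and fourth moments tend to 1 and 3 as $\delta\to0$. Hence $\tilde{\mathbb E}X^4\le C(\tilde{\mathbb E}X^2)^2$, uniformly in $c$.

Since $\tilde{\mathbb E}X=0$, the inequalities of Hölder and Cauchy–Schwarz give

$$\frac{(\tilde{\mathbb E}X^2)^{3/2}}{(\tilde{\mathbb E}X^4)^{1/2}}\le\tilde{\mathbb E}|X|=2\tilde{\mathbb E}X_+\le2\big(\tilde{\mathbb E}X^2\cdot\tilde P(X>0)\big)^{1/2}.$$

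Thus $\tilde P(X>0)\ge c_0$ for an absolute constant $c_0>0$.

Let $S=\sum_iW_i$. By Chebyshev's inequality, $\tilde P(S<-C'\sqrt m)\le c_0/2$ for an absolute constant $C'$. Undoing the change of measure and using (20), we obtain

$$P(X>0)=e^{m\chi(t_*)}\,\tilde{\mathbb E}\big[e^{t_*S}1_{X>0}\big]\ge\frac{c_0}2\exp\Big(-\frac{\mu^2m}2-2C'\mu\sqrt m-o(1)\Big)\ge m^{-1+\beta-o(1)}.$$

For large $m$, the sample is therefore dead with probability at most $\exp(-m^{\beta/2})$. A union bound over samples and layers proves assertion 1.

**Assertion 2.** Put $F^\ell=\frac1m\sum_if_i^\ell$. It suffices to treat subsequences along which $F^1$ converges to some $s\in[0,\sqrt B]^B$. The two largest entries of $s$ differ by at least $g$. Let $t_\ell$ be the thresholds of $s$, and define

$$q^1=s,\qquad q^{\ell+1}=\sigma(\mathrm{BN}(q^\ell)).$$

Then $q^\ell\simeq\max(s,t_{\ell-1})$. This vector is nonconstant, because $t_{\ell-1}<t_\ell<\max s$. By (4), $\max s-t_L<g$. Thus all entries of $q^L$ but one are strictly below $\langle q^L\rangle$.

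Suppose that $F^\ell\to q^\ell$ in probability. Given layer $\ell$, the vector $(z_1^{\ell+1}-b_1^{\ell+1})/(\mu_{\ell+1}m)$ has mean $F^\ell$, and each coordinate has variance at most $B/(\mu_{\ell+1}^2m)\to0$. Since BN is continuous at nonconstant vectors, $f_1^{\ell+1}\to q^{\ell+1}$ in probability. The neurons of this layer are bounded and identically distributed, so

$$\mathbb E\,\frac1m\sum_i\|f_i^{\ell+1}-q^{\ell+1}\|^2\to0.$$

By induction, $F^L\to q^L$ and $\frac1m\sum_i\|f_i^L-F^L\|^2\to0$ in probability.

It remains to control every neuron of layer $L+1$. With $S_j=\sum_iW_{ji}^{L+1}$,

$$z_j^{L+1}-b_j^{L+1}=S_jF^L+\sum_i(W_{ji}^{L+1}-\mu_{L+1})(f_i^L-F^L).\tag{21}$$

By (8) with $u=4\sqrt{\log m}$, the last sum is $o(\sqrt{m\log m})$ in probability, uniformly over neurons and samples.

The law (2) increases stochastically with the sign bias. To bound $S_j$ from below, we may therefore assume $\delta^2m=(1+\beta)\pi\log m$. Choose $c>0$ with $(1+\beta)(1-2c)>1$. By Markov's inequality and (20),

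$$P(S_j\le c\mu m)\le e^{c\mu^2m+m\chi(\mu)}=m^{-(1+\beta)(1-2c)+o(1)}=o(1/m).$$

Hence $\min_jS_j\ge c\sqrt{m\log m}$ with probability tending to one. Dividing (21) by $S_j$ gives

$$\max_j\big\|(z_j^{L+1}-b_j^{L+1})/S_j-q^L\big\|\to0$$

in probability. So, with probability tending to one, all samples but one lie strictly below the mean in every neuron, and $A_{L+1}=1$. $\square$
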